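# A Generating Function Proof of the PAC-Bayesian Theorem

Claude

*Autonomous unpublished manuscript*

The PAC-Bayesian theorem bounds the relative entropy between the empirical and the true error distribution of a Gibbs classifier, for all posteriors at once. Seeger [16, Chapter 3] proved it for any finite number of error types. The short proofs we know all take the same detour. They attach a relative entropy to each individual rule, control it through a large deviation estimate, and then eliminate it by joint convexity. In this note, we show that the detour is unnecessary. We bound one term of a generating function by the whole sum, average the logarithm over the posterior, and only then choose the argument of the generating function. This proves Seeger's theorem at full strength. The only inequalities we quote for it are Markov's and $\mathbb E\log X\le\log\mathbb E X$.

Section 1 fixes the notation and recalls what the usual proof requires. Section 2 states the binary and the general theorem, gives the proof, and comments on it. Section 3 credits the ideas we borrow and describes the closest earlier arguments. We end with a short discussion in Section 4.

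## 1 PAC-Bayesian Bounds and Their Proofs

This section describes the setting and the argument we set out to simplify.

### 1.1 Gibbs Rules. Error Types

The sample $S=(z_1,\dots,z_n)$ consists of $n\ge1$ independent draws from an unknown distribution on a measurable space. In classification, $z=(\mathbf x,y)$. A Gibbs rule draws a parameter $w$ from a distribution $Q$. It may also use independent random coins $r\sim R$, where $R$ is fixed.

A given jointly measurable function $l(z,w,r)\in\{1,\dots,L\}$ records the type of outcome, for example a cell of the confusion matrix. The true and empirical distributions of the outcome are

$$
[\mathbf p(Q)]_j=\Pr_{z,w,r}\{l(z,w,r)=j\},\qquad
[\hat{\mathbf p}(S,Q)]_j=\frac1n\sum_{i=1}^n\Pr_{w,r}\{l(z_i,w,r)=j\},
$$

where $w\sim Q$, $r\sim R$ and the fresh data point $z$ are independent.

A prior $P$ over $w$ and a number $\delta\in(0,1)$ are fixed before $S$ is drawn. The relative entropy is $D[Q\|P]=\mathbb E_Q[\log(dQ/dP)]$ if the density exists, and $+\infty$ otherwise. For probability vectors it is $\sum_j a_j\log(a_j/b_j)$, where terms with $a_j=0$ are zero and terms with $b_j=0<a_j$ are infinite.

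### 1.2 What the Usual Proof Requires

Let $\Delta(w)$ be the relative entropy between the empirical and the true outcome distribution of the single rule $w$. The proofs in [16, 13, 1] have four ingredients:

- The moment $\mathbb E_S[e^{n\Delta(w)}]$ is bounded using the binomial or multinomial formula (the method of types).
- Markov's inequality is applied to $\mathbb E_P[e^{n\Delta(w)}]$.
- A change of measure from $P$ to $Q$ gives a bound on $\mathbb E_Q[\Delta(w)]$.
- Joint convexity of the relative entropy gives $D[\hat{\mathbf p}(S,Q)\|\mathbf p(Q)]\le\mathbb E_Q[\Delta(w)]$.

The most economical versions we know are those of Maurer [13] and Langford [12]. Langford applies Markov's inequality to a reciprocal probability, whose mean is immediate. He then passes to $\Delta(w)$ by an entropy estimate for binomial coefficients, and finishes by joint convexity. We keep his first step and replace what follows it.

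## 2 The Theorem for Gibbs Classifiers

In this section, we state Theorems 3.1 and 3.2 of [16] and prove the latter, which contains the former. We then compare the proof with the usual one and note some consequences.

### 2.1 The Binary Case

Let $L=2$, the two outcomes being a mistake and a correct prediction. Write $\mathrm{emp}(S,Q)$ and $\mathrm{gen}(Q)$ for the empirical and true probability of a mistake. Let $D_{\rm Ber}[a\|b]=D[(a,1-a)\|(b,1-b)]$.

**Theorem 1 (PAC-Bayesian theorem [14, 16]).** *Whatever the data distribution, with probability greater than $1-\delta$ over $S$, every $Q$ satisfies*

$$
D_{\rm Ber}[\mathrm{emp}(S,Q)\,\|\,\mathrm{gen}(Q)]\le\frac1n\left(D[Q\|P]+\log\frac{n+1}{\delta}\right).
$$

This is the case $L=2$ of the next result.

### 2.2 Multiple Error Types

**Theorem 2 (Extended PAC-Bayesian theorem [16]).** *Whatever the data distribution, there is a set of samples $S$ of probability greater than $1-\delta$ on which every $Q$ satisfies*

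$$
D[\hat{\mathbf p}(S,Q)\,\|\,\mathbf p(Q)]\le\frac{D[Q\|P]+(L-1)\log(n+1)-\log\delta}{n}. \tag{1}
$$

*Proof.* We absorb $r$ into $w$, replacing $P,Q$ by $P\otimes R,\ Q\otimes R$. This changes neither side of (1). Put

$$
p_j(w)=\Pr_z\{l(z,w)=j\},\qquad k_j(S,w)=\#\{i: l(z_i,w)=j\},
$$

so that $\mathbb E_Q[\mathbf p(w)]=\mathbf p(Q)$ and $\mathbb E_Q[\mathbf k(S,w)]=n\,\hat{\mathbf p}(S,Q)$. Let

$$
m(S,w)=\Pr_{S'}\{\mathbf k(S',w)=\mathbf k(S,w)\}
$$

be the probability that a fresh sample $S'$ reproduces the observed counts.

*Counting.* For fixed $w$, each count vector of positive probability contributes exactly $1$ to $\mathbb E_S[1/m]$. There are at most $N=(n+1)^{L-1}$ count vectors, since the first $L-1$ counts determine the last. Exchanging expectations gives $\mathbb E_S\mathbb E_P[1/m]\le N$. By Markov's inequality,¹ with probability greater than $1-\delta$,

$$
\mathbb E_P[1/m]\le N/\delta. \tag{2}
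$$

*One term of a sum.* For $\mathbf t\in(0,\infty)^L$, write $\mathbf t^{\mathbf k}=\prod_j t_j^{k_j}$. For every $S$, $w$ and $\mathbf t$,

$$
m(S,w)\,\mathbf t^{\mathbf k(S,w)}\ \le\ \mathbb E_{S'}\big[\mathbf t^{\mathbf k(S',w)}\big]
=\mathbb E_{S'}\prod_{i=1}^n t_{l(z_i',w)}
=\big(\mathbf t^T\mathbf p(w)\big)^n. \tag{3}
$$

Indeed, the left side is one of the nonnegative terms of the expectation, and the $z_i'$ are independent.

*Averaging.* Fix $S$ satisfying (2), and any $Q$ with $D[Q\|P]<\infty$, since otherwise (1) is trivial. Let $f=dQ/dP$. Both $f$ and, by (2), $m$ are positive $Q$-almost surely. Taking logarithms in (3) gives

$$
\sum_j k_j(S,w)\log t_j\ \le\ n\log\big(\mathbf t^T\mathbf p(w)\big)+\log\frac1{fm}+\log f .
$$

Average over $w\sim Q$, applying $\mathbb E\log X\le\log\mathbb EX$ to the first two terms on the right.² We have $\mathbb E_Q[1/(fm)]\le\mathbb E_P[1/m]\le N/\delta$. Hence, with $\hat{\mathbf p}=\hat{\mathbf p}(S,Q)$ and $\mathbf p=\mathbf p(Q)$,

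$$
n\sum_j\hat p_j\log t_j\ \le\ n\log(\mathbf t^T\mathbf p)+\log\frac N\delta+D[Q\|P]
\qquad\text{for all }\mathbf t\in(0,\infty)^L. \tag{4}
$$

Now take $t_j=\hat p_j/p_j$. Then $\mathbf t^T\mathbf p=1$, and (4) becomes (1).

If some entries of $\hat{\mathbf p}$ or $\mathbf p$ vanish, take $t_j=(\hat p_j+\eta)/(p_j+\eta)$ instead and let $\eta\downarrow0$. Then $\mathbf t^T\mathbf p\le1+L\eta$, and the left side of (4) tends to $nD[\hat{\mathbf p}\|\mathbf p]$. ∎

¹ We set $1/0=\infty$; for each $w$, the event $m=0$ has probability zero. Tonelli's theorem gives the joint measurability of $m$ and justifies the exchange. The probability is strictly greater than $1-\delta$ because, for $Z\ge0$, $\Pr\{Z>N/\delta\}\ge\delta$ would force $\mathbb EZ>N$.

² All expectations exist. The left side and the first term on the right are bounded in $w$. The second term is at most the integrable function $1/(fm)$. The third is integrable since $D[Q\|P]<\infty$.

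### 2.3 Comments

The vector $\mathbf t$ is chosen as a function of both $S$ and $Q$. This is legitimate because the event (2) mentions neither $\mathbf t$ nor $Q$, and (3) holds without exception. No grid of values for $\mathbf t$ is needed, nor a measurable choice of a worst posterior.

The following identity, which the proof does not use, shows what has been removed:

$$
n\Delta(w)=\sup_{\mathbf t}\ \log\frac{\mathbf t^{\mathbf k(S,w)}}{(\mathbf t^T\mathbf p(w))^n}.
$$

The bound $m\le e^{-n\Delta(w)}$ of the method of types is thus (3) with $\mathbf t$ optimised separately for each rule. Joint convexity then gives up this optimisation in favour of one $\mathbf t$ common to all rules. Starting with a common $\mathbf t$ makes both steps unnecessary.

| Ingredient | Seeger [16], Maurer [13] | Langford [12] | Section 2.2 |
|---|---|---|---|
| Divergence $\Delta(w)$ of each rule | yes | yes | no |
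| Binomial or multinomial formula, with an estimate | yes | yes | no; (3) instead |
| Joint convexity of relative entropy | yes | yes | no |
| Markov's inequality | once | once | once |
| Jensen's inequality for $\log$, or an equivalent | once | once | twice |

One of our two uses of Jensen's inequality is the familiar change of measure. The other concerns the scalar $\mathbf t^T\mathbf p(w)$, and is all that remains of the convexity step. No property of relative entropy is used beyond its definition.

The sharper constants found after [16] fit the same scheme, if one is willing to use the multinomial formula. Let $\mathrm{Mult}(\mathbf k;\mathbf q)$ be the multinomial probability of $\mathbf k$ in $n$ trials. With $q_j=t_jp_j(w)/\mathbf t^T\mathbf p(w)$, we have

$$
\frac{m\,\mathbf t^{\mathbf k}}{(\mathbf t^T\mathbf p(w))^n}=\mathrm{Mult}(\mathbf k;\mathbf q)\le c(\mathbf k):=\max_{\mathbf q'}\mathrm{Mult}(\mathbf k;\mathbf q').
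$$

So (3) remains true with $m/c(\mathbf k)$ in place of $m$, and the proof then gives $N=\sum_{\mathbf k}c(\mathbf k)$. This is the constant of Adams, Shawe-Taylor and Guedj [1]. For $L=2$ and $n\ge8$, Maurer [13] bounds it by $2\sqrt n$.

### 2.4 Bounded Loss and Other Sampling Schemes

For a measurable loss $\ell(z,w)\in[0,1]$, let $r$ be uniform on $[0,1]$ and declare a mistake when $r<\ell(z,w)$. Then $\mathrm{emp}(S,Q)$ and $\mathrm{gen}(Q)$ are the expected empirical and true losses, and Theorem 1 applies unchanged. Since $n+1\le 2n+1$ and $1/n\le1/(n-1)$, this implies the case $\phi=D_{\rm Ber}$ of [16, Theorem 3.3]. We do not treat the other rate functions $\phi$ allowed there.

The i.i.d. assumption entered only through (3), where an inequality suffices. Theorem 2 therefore holds for any random sample of size $n$ such that

$$
\mathbb E_S\prod_{i=1}^n t_{l(z_i,w)}\le\big(\mathbf t^T\mathbf p(w)\big)^n\quad\text{for all }w,\mathbf t,
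\qquad\text{where }\mathbf p(w)=\tfrac1n\mathbb E_S[\mathbf k(S,w)]. \tag{5}
$$

For independent points with different distributions, (5) is the inequality between geometric and arithmetic means. For uniform sampling without replacement, it is Maclaurin's inequality [10]: given $M\ge n$ positive numbers, the average product over their $n$-element subsets is at most the $n$-th power of their mean. We make no claim of novelty for these extensions. They show that the proof does not need to know the law of the counts.

## 3 Related Work

In this section, we identify the sources of the individual steps.

PAC-Bayesian theorems are due to McAllester [14], and Theorem 2 is Seeger's [16]. Banerjee [2] isolates the change of measure as a "compression lemma". Germain, Lacasse, Laviolette and Marchand [9] state the scheme of Section 1.2 for a general convex function. Seldin and Tishby [17] and Adams, Shawe-Taylor and Guedj [1] use that scheme for multinomial outcomes.

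The closest earlier proof is Langford's [12, Section 5]. The statistic $1/m$ and the bound (2) are his, for $L=2$. Inequality (3) is the classical bound on a coefficient of a generating function [7], a pointwise form of Chernoff's method [6].

For $L=2$ and a vector $\mathbf t$ fixed in advance, (4) holds without the factor $N$. This is the bound of Catoni [5, Theorem 1.2.6], who optimises the parameter approximately by a union bound. It is known that exact optimisation produces the relative entropy [9, Proposition 2.1]; see also Foong, Bruinsma, Burt and Turner [8]. Rodríguez-Gálvez, Thobaben and Skoglund [15] obtain Catoni's bound for all parameters simultaneously, as a consequence of the PAC-Bayesian theorem. Our proof runs in the opposite direction.

Two recent arguments also achieve uniformity in such a parameter for scalar losses. Casado, Ortega, Pérez and Masegosa [4] control the tails of the Cramér transform of each rule, and obtain a variant of Theorem 1 with denominator $n-1$. Jang, Jun, Kuzborskij and Orabona [11] control the optimal betting wealth of each rule by a regret bound. Both optimise separately for each rule, and both have aims beyond the present theorem. Bounds for sampling without replacement are given by Bégin, Germain, Laviolette and Roy [3].

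Our contribution is to combine (2) directly with (3) and to postpone the choice of $\mathbf t$ until after the posterior average. We know of no earlier proof that does so.

## 4 Discussion

We have proved the extended PAC-Bayesian theorem with its original constant, for randomised rules, arbitrary parameter spaces and all posteriors simultaneously. The theorem already had short proofs, so the gain lies mainly in what the reader must know. The entropy estimate for types and the joint convexity of relative entropy are no longer needed, nor is the intermediate quantity that linked them. The Gaussian process classification bounds of [16, Section 3.3] are instances of Theorem 1 and follow as before.

The term $(L-1)\log(n+1)$ appears here as the price of choosing $\mathbf t$ after seeing the data. Our argument does not address whether this price can be avoided in the binary case, a question discussed in [13, 8].
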